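\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\FONE}{\operatorname{FONE}}
\newcommand{\PStat}{\operatorname{PStat}}

\title{Barriers to Stable Learning of First-Order Nash Equilibria\\ from Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the homological barrier of Soleymani, Farina, Jaillet, and Piliouras and of its application to first-order Nash equilibria (FONE). The barrier states that continuous dynamics on a compact contractible space cannot fix a compact target pointwise and attract to it uniformly if the target has nonzero \v{C}ech cohomology in positive degree. We derive this in full generality from the definition of \v{C}ech cohomology, by moving one finite cover while keeping its cocycle unchanged. The continuity and homotopy invariance theorems used in the original proof are not needed. For the associated quadratic zero-sum game, the impossibility of stable learning reduces to the intermediate value theorem. Finally, a reflection makes the game's potential symmetric, and its exact FONE set is then found by sorting three numbers.
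\end{abstract}

\section{Introduction}

A learning rule for a non-concave game should ideally rest at every first-order Nash equilibrium (FONE) and bring all initial conditions near the FONE set within a common time. Soleymani, Farina, Jaillet, and Piliouras \cite{SFJP} showed that these two demands can conflict. Their Master Barrier Theorem excludes every target with nonzero \v{C}ech cohomology in positive degree. They apply it to a quadratic zero-sum game whose FONE set is a hexagon together with a point.

Their proof of the general theorem is brief because it invokes two theorems of algebraic topology. Homotopy invariance shows that the state space has no positive-degree cohomology. Continuity identifies the cohomology of the target with a direct limit over its neighborhoods. The application to the game then requires a case analysis of the equilibria and a cohomology computation. We show that the conclusions follow from a more basic fact: a locally constant function on a connected space is constant.

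The paper contains three short proofs, compared with the originals in Table~\ref{tab:compare}.
\begin{itemize}
\item We prove the Master Barrier Theorem \cite[Theorem~4.2]{SFJP} for all compact targets and all positive degrees. The argument follows one cocycle on the target. It never forms the cohomology of the state space or of a neighborhood.
\item We determine the FONE set of the quadratic game \cite[Theorem~5.5]{SFJP}. By symmetry, a single sign computation produces all six edges.
\item We prove the impossibility result for this game \cite[Corollary~5.6]{SFJP} without using either of these theorems. The isolated equilibrium, which plays no role in the original obstruction, already suffices.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{What each proof rests on.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Statement & Proof in \cite{SFJP} & Proof here\\
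\midrule
General barrier & Functoriality, homotopy invariance, and continuity of \v{C}ech cohomology & The definition of \v{C}ech cohomology, compactness, and connectedness of $[0,1]$\\
Exact FONE set & Six edge checks; three cases, each with subcases & One edge check; two cases\\
Impossibility for the game & Both results above, and the cohomology of a circle & Intermediate value theorem\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Work}

The closest work is \cite{SFJP}, to which the statements, the game, and the diagonal forcing construction are due. That paper also treats minimal polynomial degree, product games, and approximate equilibria, which we do not revisit. It builds on the impossibility theorem of Milionis, Papadimitriou, Piliouras, and Spendlove \cite{MPPS} for a finite game with a circle of Nash equilibria. Biggar, Papadimitriou, and Piliouras \cite{BPP} clarify which notions of convergence that theorem excludes.

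An older literature compares the shape and cohomology of an attractor with those of its phase space \cite{Hastings,Garay,KR,Gobbino}. Composing a contraction with a late iterate, as we do, is a standard step there; see, for example, \cite{RS}. We borrow two further devices from general topology. The first is Kuratowski's extension of relatively open sets by a comparison of distances \cite{Kuratowski}; extending covers is also an ingredient of classical proofs of continuity. The second is the local constancy of a cohomology class in a parameter, a classical way to obtain homotopy invariance for compact spaces; see \cite{Sigmon} for a homotopy axiom with connected parameter spaces. Our observation is that applying these devices to a single cover proves the barrier outright.

Connectedness of attractors is also a classical subject, studied in particular by Gobbino and Sardella \cite{GS}. In finite games, Wang \cite{Wang} uses connectedness of the strategy space to constrain the basins of finitely many limiting equilibria. Corollary~\ref{cor:game} uses the same familiar principle. What we add is that it accounts for the impossibility result in the game of \cite{SFJP}.

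\section{First-Order Nash Equilibria and Stationarity on a Box}

For a differentiable function $\phi$ on a compact convex set $X$, define the projected stationary set
\[
\PStat(\nabla\phi)=\{z\in X:\ \langle\nabla\phi(z),z'-z\rangle\le0\ \text{ for all }z'\in X\}.
\]
These are the fixed points of projected gradient ascent, for any positive step size. The condition involves only directional derivatives along segments of $X$, so it is preserved by affine changes of coordinates. If $X=[a,b]^n$ and $g=\nabla\phi(z)$, it separates into the sign rule
\begin{equation}\label{eq:sign}
g_i>0\ \Rightarrow\ z_i=b,\qquad g_i<0\ \Rightarrow\ z_i=a\qquad(1\le i\le n).
\end{equation}

\begin{definition}[First-order Nash equilibrium]
Let $G=(u_1,u_2)$ be a differentiable game with compact convex strategy sets $X,Y$. The set $\FONE(G)$ consists of the profiles $(x,y)$ such that
\[
\langle\nabla_xu_1(x,y),x'-x\rangle\le0,\qquad
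\langle\nabla_yu_2(x,y),y'-y\rangle\le0
\qquad\text{for all }x'\in X,\ y'\in Y.
\]
\end{definition}

\section{General Barrier from a Moving Cover}
\label{sec:master}

We first recall the definition of $\check H^q(A;\F)$ for a compact space $A$ and a field $\F$ \cite[Chapter~IX]{ES}. Let $\calU=(U_i)$ be a finite indexed open cover of $A$, with empty members allowed. Its \emph{nerve} is the simplicial complex whose simplices are the sets of indices for which the corresponding $U_i$ have a common point. The group $\check H^q(A;\F)$ is the direct limit of the cohomology groups of these nerves under refinement. Thus every class has the form $[\calU,c]$, where $c(i_0,\dots,i_q)\in\F$ is a cocycle on the nerve of some $\calU$. If a finite open cover $\calB=(B_k)$ satisfies $B_k\subseteq U_{\lambda(k)}$ for every $k$, then by definition
\begin{equation}\label{eq:refine}
[\calU,c]=[\calB,\lambda^*c],
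\qquad\text{where}\quad
\lambda^*c(k_0,\dots,k_q)=c(\lambda(k_0),\dots,\lambda(k_q)).
\end{equation}

\begin{definition}[{\cite[Definition~4.1]{SFJP}}]
Let $A$ be a compact subset of a compact metric space $(K,d)$. Given continuous maps $T_0,T_1,\dots$ from $K$ to itself, write $\Psi_N=T_{N-1}\circ\dots\circ T_0$. The sequence is \emph{pointwise-fixed and uniformly attracting to $A$} if each $T_t$ is the identity on $A$, and each open set containing $A$ contains $\Psi_N(K)$ for some $N$.
\end{definition}

\begin{theorem}[Master Barrier Theorem]
\label{thm:master}
Let $K$ be a compact contractible metric space and $A\subseteq K$ a compact set. If some sequence of continuous maps is pointwise-fixed and uniformly attracting to $A$, then $\check H^q(A;\F)=0$ for every $q\ge1$.
\end{theorem}

The idea is that a cocycle depends on its cover only through the pattern of intersections. The dynamics let us deform any cover into a trivial one without going outside its original pattern.

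\begin{proof}
We may assume $A\ne\emptyset$. Fix a class $[\calU,c]$ of degree $q\ge1$. With the convention $d(z,\emptyset)=\infty$, define the open sets
\[
V_i=\{z\in K:\ d(z,A)<d(z,A\setminus U_i)\}.
\]
Then $V_i\cap A=U_i$. Moreover, if several $V_i$ contain a point $z$, then the corresponding $U_i$ also have a common point, namely any point of $A$ nearest to $z$. By uniform attraction, choose $N$ with $\Psi_N(K)\subseteq\bigcup_iV_i$.

Let $(h_s)_{s\in[0,1]}$ be a contraction of $K$, with $h_0$ the identity and $h_1$ constant. The sets
\[
U_i^s=\{a\in A:\ \Psi_N(h_s(a))\in V_i\}
\]
form an open cover $\calU^s$ of $A$ whose nerve is contained in that of $\calU$. Hence $c$ restricts to a cocycle on this nerve and defines a class $\alpha(s)=[\calU^s,c]$. Since $\Psi_N$ fixes $A$, we have $\calU^0=\calU$. Since $h_1$ is constant, $\calU^1$ is refined by the one-set cover $\{A\}$, whose nerve is a point. Thus $\alpha(0)=[\calU,c]$ and $\alpha(1)=0$.

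It remains to see that $\alpha$ is locally constant. Fix $s_0$. By continuity of $(s,a)\mapsto\Psi_N(h_s(a))$, each point of $A$ has an open neighborhood in $A$ that lies in $U_i^s$ for one fixed $i$ and all $s$ near $s_0$. Take a finite subcover $\calB=(B_k)$, with corresponding indices $\lambda(k)$. For all $s$ near $s_0$, \eqref{eq:refine} gives $\alpha(s)=[\calB,\lambda^*c]$, which does not depend on $s$. As $[0,1]$ is connected, $[\calU,c]=0$.
\end{proof}

\begin{remark}
If one grants $\check H^q(K;\F)=0$, as \cite{SFJP} does, the last two paragraphs shrink to a sentence: the sets $\Psi_N^{-1}(V_i)$ cover $K$, meet $A$ in the sets $U_i$, and have the same nerve as $\calU$, so $[\calU,c]$ is the restriction of a class on $K$ and vanishes. Both versions work with any abelian group of coefficients.
\end{remark}

The theorem covers autonomous and time-varying algorithms as stated. It covers a semiflow through its time-one map, and a method with compact contractible memory $M$ through the state space $K\times M$. The two other notions of stable learning in \cite[Lemma~4.3 and Corollary~4.4]{SFJP} reduce to uniform attraction by a standard compactness argument, which we include in Appendix~\ref{app:stable}.

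\begin{lemma}
\label{lem:stable}
Let $T$ be a continuous self-map of a compact metric space $K$ that fixes a compact set $A$ pointwise. The iteration of $T$ is uniformly attracting to $A$ under either of the following conditions:
\begin{enumerate}
\item $A$ is Lyapunov stable, and $d(T^nz,A)\to0$ for all $z\in K$;
\item some continuous $L:K\to\R_{\ge0}$ has zero set $A$ and satisfies $L(Tz)<L(z)$ for all $z\notin A$.
\end{enumerate}
\end{lemma}

\section{Elementary Barrier for a Quadratic Zero-sum Game}

We turn to the game $G_\star$ of \cite{SFJP}. Its state space is $K=[0,1]^3\times[0,1]^3$, and its payoffs are
\begin{equation}\label{eq:game}
u_1(x,y)=-u_2(x,y)=\phi(x)+\tfrac12\|x-y\|_2^2,
\qquad
\phi(z)=z_1z_2-z_1z_3+z_2z_3-z_2.
\end{equation}
Let $p=(\frac12,\frac12,\frac12)$. Let $\calC$ be the union of the six edges of $[0,1]^3$ that avoid both $(0,1,0)$ and $(1,0,1)$. This is the hexagon with successive vertices $000$, $100$, $110$, $111$, $011$, $001$.

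\subsection{The Gadget in Symmetric Coordinates}

Centering the cube and reflecting its second coordinate reveals the symmetry of $\phi$. For
\[
w=(2z_1-1,\ 1-2z_2,\ 2z_3-1)\in[-1,1]^3,
\]
expansion gives
\begin{equation}\label{eq:sym}
4\phi(z)+1=-(w_1w_2+w_1w_3+w_2w_3).
\end{equation}
The point $p$ becomes $0$, and the two excluded vertices become $\pm(1,1,1)$. An edge avoids these vertices exactly when its two fixed coordinates have opposite signs. Hence $\calC$ becomes $\{w:\min_iw_i=-1,\ \max_iw_i=1\}$.

\begin{lemma}
\label{lem:gadget}
On $[0,1]^3$, we have $\PStat(\nabla\phi)=\calC\cup\{p\}$.
\end{lemma}

\begin{proof}
The gradient of \eqref{eq:sym} in $w$ is $g=-(w_2+w_3,\ w_1+w_3,\ w_1+w_2)$. Both sets in the statement are invariant under permutations of the $w_i$ and under $w\mapsto-w$. We may therefore assume $w_1\le w_2\le w_3$ and $w_2\ge0$.

Suppose $w$ satisfies \eqref{eq:sign}. If $w_3=0$, then $w_2=0$ and $g_3=0$, so $w=0$. If $w_3>0$, then $g_1<0$, so $w_1=-1$. In that case $w_3=1$, since otherwise $g_3=1-w_2>0$ would violate \eqref{eq:sign}. Conversely, $g(0)=0$ and $g(-1,t,1)=(-1-t,\,0,\,1-t)$ satisfy \eqref{eq:sign}.
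\end{proof}

\subsection{The FONE Set and the Impossibility of Stable Learning}

The second player's gradient is $x-y$. Testing that player's inequality at $y'=x$ gives $\|x-y\|_2^2\le0$, so every equilibrium has $x=y$. When $x=y$, the two players' gradients are $\nabla\phi(x)$ and $0$. Therefore
\begin{equation}\label{eq:diag}
\FONE(G_\star)=\{(z,z):z\in\PStat(\nabla\phi)\}.
\end{equation}

\begin{theorem}[FONE set of the quadratic game]
\label{thm:fone}
We have
\[
\FONE(G_\star)=\{(z,z):z\in\calC\}\cup\{(p,p)\}.
\]
In particular, $H_1(\FONE(G_\star);\Z)\cong\Z$ and $H^1(\FONE(G_\star);\F)\cong\F$ for every field $\F$.
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:gadget} into \eqref{eq:diag}. The resulting set is homeomorphic to the disjoint union of a circle and a point, which has the stated groups.
\end{proof}

Impossibility could now be deduced from Theorem~\ref{thm:master}, but it follows directly from \eqref{eq:diag}. We state it with a memory space $M$; memoryless dynamics correspond to a one-point $M$.

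\begin{corollary}[Impossibility without cohomology]
\label{cor:game}
Let $M$ be a compact connected metric space, and let $B\subseteq K\times M$ be a compact set whose projection to $K$ is $\FONE(G_\star)$. No sequence of continuous self-maps of $K\times M$ is pointwise-fixed and uniformly attracting to $B$.
\end{corollary}

\begin{proof}
Let $\rho(x,y,m)=\|x-p\|_\infty$. The gradient $\nabla\phi(z)=(z_2-z_3,\ z_1+z_3-1,\ z_2-z_1)$ vanishes exactly at $p$, so all other stationary points lie on the boundary of the cube. The origin is one of them, since $\nabla\phi(0)=(0,-1,0)$. By \eqref{eq:diag}, $\rho(B)=\{0,\frac12\}$.

If $\Psi_N$ fixes $B$, then $\rho\circ\Psi_N$ takes the values $0$ and $\frac12$ on the connected space $K\times M$. It therefore takes the value $\frac14$. Thus the open neighborhood $\{\rho\ne\frac14\}$ of $B$ contains $\Psi_N(K\times M)$ for no $N$.
\end{proof}

By Lemma~\ref{lem:stable}, a continuous map that fixes $B$ pointwise can neither make it a stable global attractor nor admit a strict Lyapunov function vanishing exactly on it.

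\begin{remark}
The proof gives a little more than \cite[Corollary~5.6]{SFJP}. The memory need not be contractible, and nothing is assumed about the cohomology of $B$. In particular, the escape through an enlarged target mentioned in \cite[Remark~4.7]{SFJP} is unavailable for $G_\star$. The failure is also quantitative: at each time $N$, some trajectory has its strategy profile at $\ell_\infty$-distance at least $\frac14$ from every equilibrium. The loop becomes relevant if the target is the diagonal hexagon alone. That target is connected, and it is excluded by Theorem~\ref{thm:master}.
\end{remark}

\section{Conclusion}

We proved the homological barrier and its application to quadratic zero-sum games by connectedness. In the general theorem, the dynamics deform a finite cover into a trivial one, and the class of a fixed cocycle cannot jump along the way. In the game, the distance from the center cannot pass from $0$ to $\frac12$ without taking the values in between. The second argument uses only that the equilibrium set is disconnected, so it applies to any game with an isolated equilibrium and at least one other equilibrium, even when the full FONE set is unknown.

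\begin{thebibliography}{99}
\small

\bibitem{SFJP} A.~Soleymani, G.~Farina, P.~Jaillet, and G.~Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

\bibitem{MPPS} J.~Milionis, C.~Papadimitriou, G.~Piliouras, and K.~Spendlove. An impossibility theorem in game dynamics. \emph{Proceedings of the National Academy of Sciences}, 120(41), 2023.

\bibitem{BPP} O.~Biggar, C.~Papadimitriou, and G.~Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.

\bibitem{Hastings} H.~M. Hastings. Shape theory and dynamical systems. In \emph{The Structure of Attractors in Dynamical Systems}, Lecture Notes in Mathematics 668. Springer, 1978.

\bibitem{Garay} B.~M. Garay. Strong cellularity and global asymptotic stability. \emph{Fundamenta Mathematicae}, 138, 1991.

\bibitem{KR} L.~Kapitanski and I.~Rodnianski. Shape and Morse theory of attractors. \emph{Communications on Pure and Applied Mathematics}, 53, 2000.

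\bibitem{Gobbino} M.~Gobbino. Topological properties of attractors for dynamical systems. \emph{Topology}, 40:279--298, 2001.

\bibitem{RS} J.~C. Robinson and J.~J. S\'anchez-Gabites. On finite-dimensional attractors of homeomorphisms. arXiv:1306.5959, 2013.

\bibitem{Kuratowski} K.~Kuratowski. \emph{Topology}, Volume~I. Academic Press, 1966.

\bibitem{Sigmon} K.~Sigmon. A strong homotopy axiom for Alexander cohomology. \emph{Proceedings of the American Mathematical Society}, 31:271--275, 1972.

\bibitem{GS} M.~Gobbino and M.~Sardella. On the connectedness of attractors for dynamical systems. \emph{Journal of Differential Equations}, 133:1--14, 1997.

\bibitem{Wang} Q.~Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811, 2026.

\bibitem{ES} S.~Eilenberg and N.~Steenrod. \emph{Foundations of Algebraic Topology}. Princeton University Press, 1952.

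\end{thebibliography}

\appendix

\section{Details for Stable Attraction and Lyapunov Certificates}
\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix an open set $U\supseteq A$. It suffices to find an open set $O$ that every orbit meets and that satisfies $T^n(O)\subseteq U$ for all $n\ge0$. Indeed, the open sets $T^{-n}(O)$ then cover $K$. By compactness, those with $n\le N$ cover $K$ for some $N$, and so $T^N(K)\subseteq U$.

Under the first condition, Lyapunov stability provides an open set $O\supseteq A$ whose forward images lie in $U$. Every orbit meets $O$ because it approaches the compact set $A$.

Under the second condition, $L$ is positive on the compact set $K\setminus U$, so $O=\{L<b\}$ lies in $U$ for some $b>0$. Since $L$ never increases along an orbit, $T(O)\subseteq O$. On the compact set $K\setminus O$, the decrease $L-L\circ T$ is bounded below by a positive constant. As $L\ge0$, no orbit stays in $K\setminus O$ forever.
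\end{proof}

\end{document}
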